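# The Price of Perfect Fairness in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary outcome with unequal base rates, only a perfect predictor is both calibrated within groups and balanced across groups. We ask whether, for a real-valued outcome, a given noisy predictor can be converted into a score that meets both criteria exactly, and at what cost in accuracy. For any number of groups there is a dichotomy. Either the population has a monotone obstruction, and no noisy features support a fair score, or every sufficiently accurate group-neutral predictor can be made exactly fair. Normal groups with distinct variances are always of the second kind, even if the score must be group-blind and satisfy equalized odds. We then determine, to leading order, the smallest mean-squared error of a fair score. For finitely many outcome values and arbitrary features, it is the largest Bayes risk in an explicit family of losses. For continuous outcomes observed with Gaussian noise, it is the noise variance times a variational constant, which we compute for two normal groups.

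## 1 Introduction

Two requirements are commonly placed on a risk score. It should be *calibrated within groups*, so that a score means the same thing whoever receives it. It should also be *balanced across groups*, so that people with the same outcome receive the same score on average. For binary outcomes with unequal base rates, no imperfect score does both (Kleinberg et al., 2017). Elzayn and Goldin (2026) quantify the conflict: net unfairness is a fixed multiple of mean-squared error. Better data shrink it, but nothing short of an oracle removes it.

Many consequential predictions concern earnings, costs or grades, which are not binary. Elzayn and Goldin show by example that an imperfect score can then be perfectly fair. In their construction, however, the features reveal exactly the group composition at the individual's true outcome, and their example does not survive the addition of any Gaussian noise. This leaves open the question that a designer faces. Given noisy features, can an exactly fair score be built from them, and how much accuracy must be given up?

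We answer both parts of this question for accurate features and any number of groups.

- **Finite accuracy can be enough.** Every population is of one of two kinds. In the first, no noisy features support a fair score. In the second, all group-neutral features with error below a positive threshold do. We need no density, smoothness or boundedness assumption.
- **The textbook normal model is exceptional.** Normal groups are of the first kind only if two of them have equal variances and different means. Otherwise a group-blind score can be exactly calibrated within every group and satisfy equalized odds exactly.
- **The price has a formula.** With finitely many outcome values and arbitrary features, the least error of a fair score is $B+O(B^{3/2})$, where $B$ is a worst-case Bayes risk. We also find the sharp constant for continuous outcomes observed with Gaussian noise.
- **Accuracy and fairness can be substitutes.** In these two settings, for populations of the second kind, multiplying the error by a constant removes all miscalibration and imbalance. For binary outcomes, a loss of accuracy can only enlarge net unfairness.

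The lower bounds come from a family of accounting identities. The matching upper bounds come from a repair device: an underconfident score can be calibrated by adding mean-zero noise, which leaves its balance unchanged.

### Related Work

The closest work is Elzayn and Goldin (2026). Their general identity is a special case of our Lemma 1. They also prove an impossibility result for two groups, assuming monotone group prevalence and a Lipschitz condition on the score. They do not consider repairing a given predictor or the cost of doing so.

The incompatibility results of Kleinberg et al. (2017), Chouldechova (2017), Pleiss et al. (2017) and Matsui Smola and Smola (2026) concern binary outcomes. In that setting, Bell et al. (2023) study approximate fairness. Reich and Vijaykumar (2021) show that sufficiently informative features allow a calibrated score whose classifications at one cutoff have equal error rates. We impose both criteria exactly and on the same score. Like Hardt et al. (2016), we allow randomized post-processing.

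For real-valued outcomes, the conflict is an old one in linear models of testing and pay (Darlington, 1971; Conway and Roberts, 1983; Millsap, 1997; see also Borsboom et al., 2008). Our results show that it can disappear once nonlinear and randomized scores are allowed.

The conditional mean scores that calibration permits in a single population are studied in information design (Rayo and Segal, 2010; Doval and Smolin, 2024). Our losses are the covariance cost of Kramkov and Xu (2022), evaluated along a monotone curve. Such curves are also the dual objects in their transport problem. Fixed-point constructions of calibrated forecasts, one of which we use for Proposition 3, are familiar from Foster and Hart (2021).

Section 2 gives definitions and Section 3 presents the two tools. Section 4 states the dichotomy, Section 5 computes the price, and Section 6 discusses limitations. All proofs are in Appendix A.

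## 2 Problem Setting and Definitions

### 2.1 Problem Setting

An individual has a group $G\in\{1,\dots,k\}$ and a nonconstant outcome $Y\in\mathbb R$ with $\mathbb E Y^2<\infty$. The groups may be the intersections of several attributes. The *population* is the joint law of $(Y,G)$. Write
$$\pi_g(y)=P(G=g\mid Y=y),\qquad \pi=(\pi_1,\dots,\pi_k).$$
We assume overlap throughout: $\pi_g(Y)>0$ almost surely for every $g$. Let $I$ be the smallest interval that contains $Y$ almost surely. We abbreviate $\mathbb E[R\,\mathbf 1\{G=g\}]$ to $\mathbb E[R;g]$.

*Features* $X$ take values in a standard Borel space. A *score* is a square-integrable function of $(X,G,U)$, where $U$ is independent randomness. It is *blind* if it does not use $G$. The Bayes score and its error are
$$\eta=\mathbb E[Y\mid X,G],\qquad v(X)=\mathbb E(Y-\eta)^2 .$$

Features are *neutral* if $X\perp G\mid Y$, a condition known in testing as measurement invariance. They are *noisy* if they never rule out an outcome, meaning that the law of $Y$ given $(X,G)$ almost surely has the same null sets as the law of $Y$. The outcome plus independent Gaussian noise has both properties.

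### 2.2 Fairness Criteria

A score $Z$ is *calibrated within groups* if $\mathbb E[Y\mid Z,G]=Z$. Such a score takes values in $I$. It is *balanced* if $\mathbb E[Z\mid Y,G]=\mathbb E[Z\mid Y]$, and *fair* if it has both properties. For two groups, this is global calibration together with $\delta_C(z)\equiv0$ and $\delta_B(y)\equiv 0$ in the notation of Elzayn and Goldin.

Our object of study is
$$V(X)=\inf\{\mathrm{MSE}(Z): Z\text{ is a fair score}\},$$
with $V(X)=\infty$ if there is no fair score.

## 3 Accounting Identities and Repair

A *schedule* is a vector $f=(f_1,\dots,f_k)$ of nondecreasing real functions on $I$. Its average across groups is $\bar f(y)=\sum_g\pi_g(y)f_g(y)$. It assigns to an $I$-valued score the risk
$$L_f(Z)=\mathbb E\big[(Y-Z)\,(f_G(Y)-f_G(Z))\big]\ \ge 0 .$$
This is a squared error in which mistakes are weighted by the slope of $f_G$.

A schedule is *admissible* if $\bar f(Y)=Y$ almost surely. It is an *obstruction* if $\bar f(Y)=0$ almost surely and some $f_g(Y)$ is not almost surely constant. A population is *obstructed* if it has an obstruction.

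**Lemma 1.** *For every bounded schedule $f$ and every $I$-valued score $Z$,*
$$\underbrace{\mathbb E[\operatorname{Cov}(Z,f_G(Y)\mid Y)]}_{\text{imbalance}}+\underbrace{\mathbb E[(Y-Z)f_G(Z)]}_{\text{miscalibration}}=\mathbb E[(Y-Z)\bar f(Y)]-L_f(Z).\tag{1}$$
*If $Z$ is fair, then $L_f(Z)=\mathrm{MSE}(Z)$ for every admissible $f$, and $L_f(Z)=0$ for every obstruction $f$. These two conclusions do not require $f$ to be bounded.*

Taking $f_1\equiv0$ and $f_2\equiv1$ gives the identity of Elzayn and Goldin. Nonconstant schedules give new information, because a fair score must have the same risk under every admissible schedule. Therefore
$$v(X)\ \le\ B(X):=\sup_{f\text{ admissible}}\ \inf_Z L_f(Z)\ \le\ V(X).\tag{2}$$
The infimum is over all $I$-valued scores. It is an ordinary Bayes risk, with no fairness constraint.

To construct fair scores, call a score $S$ *cautious* if, for all $g$ and $t$,
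$$\mathbb E[Y-S;g]=0,\qquad \mathbb E[(Y-S)\mathbf 1\{S>t\};g]\ge0 .$$
A cautious score is right on average in each group and does not overpredict on average above any cutoff.

**Lemma 2.** *If $S$ is cautious, there is a score $Z$, calibrated within groups, with*
$$\mathbb E[Z\mid Y,G,S]=S,\qquad \mathrm{MSE}(Z)=\mathbb E[Y(Y-S)].$$
*If $S$ is also balanced, then $Z$ is fair.*

Calibration imposes an equation at every score value. Lemma 2 replaces these by $k$ equations and a family of inequalities. Strict inequalities can survive noise in the features.

## 4 When Finite Accuracy Is Enough

**Proposition 1 (Dichotomy).**

*(a) If the population is obstructed, then $V(X)=\infty$ for all noisy features $X$.*

*(b) If it is not, then for every $\varepsilon>0$ there is $v_0>0$ such that all neutral features with $v(X)<v_0$ support a fair score with mean-squared error below $\varepsilon$.*

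The threshold $v_0$ depends only on the population and on $\varepsilon$, and not on the form of the noise.

Neutrality is unnecessary when $Y$ takes finitely many values (Proposition 4), but it cannot be dropped in general. Suppose $Y$ has a positive density on $\mathbb R$ and two groups have different means. Let $X=\lfloor Y/h\rfloor$ in one group and $X=\lfloor Y/h+1/2\rfloor$ in the other. For a balanced score, $\mathbb E[Z\mid Y]$ is constant on the cells of both interlaced grids, and so is constant. Calibration would then force equal means. Thus $V(X)=\infty$, although $v(X)\le h^2$.

The next result classifies some basic populations.

**Proposition 2.**

*(a) Two groups are obstructed if and only if $\pi_2(Y)$ is almost surely a monotone function of $Y$ and is not almost surely constant.*

*(b) Any number of normal groups are obstructed if and only if two of them have equal variances and different means.*

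*(c) If $Y$ takes finitely many values and the vectors $\pi(y)$ are linearly independent, the population is obstructed.*

Part (c) includes binary outcomes with unequal base rates.

### 4.1 A Possibility Example with Ordinary Noise

The required accuracy need not be extreme. Let $Y\sim\mathcal N(0,0.85)$ in group 1 and $Y\sim\mathcal N(0.1,1.06)$ in group 2, where the second parameter is the variance. Let $X$ be $Y$ plus independent normal noise of variance $0.15$. This is a test with reliability $0.85$ in group 1. The Bayes scores are
$$\eta_1(x)=0.85x,\qquad \eta_2(x)=0.1+\tfrac{1.06}{1.21}(x-0.1).$$

Score everyone by the first group's regression line, with a floor:
$$S=0.85X\ \text{ if }X>t,\qquad S=0.85\,\mathbb E[X\mid X\le t,G=1]\ \text{ otherwise}.$$
This score is balanced, and it is calibrated in group 1. Its mean in group 2 tends to $0.085$ as $t\to-\infty$, and the truncated normal formula gives approximately $0.1025$ at $t=0$. Choose $t$ so that this mean is $0.1$.

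The difference $\eta_2-\eta_1$ is increasing and has positive mean in group 2. Hence $\mathbb E[(Y-S)\mathbf 1\{X>u\};2]>0$ for all $u\ge t$. So $S$ is cautious, and Lemma 2 makes it exactly fair. The example shows feasibility and is not tuned for accuracy.

### 4.2 Group-Blind Scores and Equalized Odds

Lemma 2 uses group membership and equalizes only mean scores. Under a stronger condition, both qualifications can be removed. Say that the population has *no single crossing* if, for all $z\in I$ and $c\in\mathbb R^k$,
$$(Y-z)\,c\cdot\pi(Y)\ge0\ \text{ a.s.}\quad\Longrightarrow\quad c\cdot\pi(Y)=0\ \text{ a.s.}$$

**Proposition 3.** *Suppose $Y$ has no atoms and the population has no single crossing. Then the conclusion of Proposition 1(b) holds with a blind score $Z$, so that*
$$\mathbb E[Y\mid Z,G]=Z\qquad\text{and}\qquad Z\perp G\mid Y .$$
*This applies to normal groups unless two of them have equal variances and different means.*

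There is no conflict with the known incompatibility of $Z\perp G\mid Y$ and $Y\perp G\mid Z$. For a non-binary outcome, calibration restricts only the conditional mean.

## 5 The Price of Perfect Fairness

### 5.1 Finitely Many Outcome Values

The lower bound (2) turns out to account for the whole leading-order cost of fairness.

**Proposition 4.** *Let $Y$ take the values $y_1<\dots<y_n$.*

*(a) There are $b_0,K>0$, depending only on the population, such that all features with $B(X)\le b_0$ satisfy*
$$B(X)\le V(X)\le B(X)+K\,B(X)^{3/2}.$$

*(b) The steepest admissible slope,*
$$\kappa^*=\sup_{f\text{ admissible}}\ \max_{g,j}\ \frac{f_g(y_{j+1})-f_g(y_j)}{y_{j+1}-y_j},$$
*is finite if and only if the population is unobstructed. In that case $B(X)\le\kappa^*v(X)$ for all $X$, and*
$$\lim_{\varepsilon\to0}\ \sup_{X:\,0<v(X)\le\varepsilon}\frac{V(X)}{v(X)}=\kappa^* .$$

The features here are arbitrary. They may be biased, or much less informative for some groups than for others. In an unobstructed population, every sufficiently accurate predictor can thus be made exactly fair at a constant-factor cost. The sharp worst-case factor is computable from the table of $(Y,G)$ by $k(n-1)$ linear programs.

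### 5.2 Continuous Outcomes

Let $p_g$ be the density of $P(Y\in\cdot\,,G=g)$. Consider the measurement model
$$X_\sigma=Y+\sigma\sqrt{a_G}\,N,$$
where $N$ is an independent standard normal and the constants $a_g>0$ allow the noise level to vary by group.

**Proposition 5.** *Suppose each $p_g$ is positive and continuously differentiable on $\mathbb R$, with $|p_g'(y)/p_g(y)|\le C_0(1+|y|)$. Then, as $\sigma\to0$,*
$$\frac{v(X_\sigma)}{\sigma^2}\to\mathbb E[a_G],\qquad \frac{V(X_\sigma)}{\sigma^2}\to\kappa:=\sup_{f\text{ admissible}}\ \sum_g a_g\int p_g\,df_g .$$
*The constant $\kappa$ is finite if and only if the population is unobstructed.*

For a smooth schedule, the quantity being maximized is $\mathbb E[a_Gf_G'(Y)]$. When all $a_g=1$, fairness therefore multiplies the error by the largest average slope of an admissible schedule.

**Proposition 6.** *Let two groups have shares $P_g$ and outcome laws $\mathcal N(\mu_g,\tau_g^2)$, with $\tau_1<\tau_2$, $\mu_1\le\mu_2$ and $a_1=a_2=1$. Let $y^*$ minimize $\pi_2$, and put*
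$$A=\tau_1^{-2}-\tau_2^{-2},\qquad c=\max_{y<y^*}\Big\{y-\frac1{A\,\pi_2(y)\,(y^*-y)}\Big\}.$$
*Then*
$$\kappa=P_1+P_2\,\frac{\tau_2^2+(\mu_2-\mu_1)(\mu_2-c)}{\tau_1^2}.$$

The case $\mu_1>\mu_2$ follows by reflection. For equal shares, means $0$ and $0.1$, and standard deviations $1$ and $1.1$, the formula gives $\kappa\approx1.42$. With the same means and equal standard deviations, the price is infinite.

## 6 Limitations

First, the results treat the joint distribution as known, and we do not study estimation from samples. Second, the price formulas describe accurate features. The thresholds depend on the population and may be very small when it is close to an obstructed one. Third, for continuous outcomes we obtain the sharp price only under Gaussian noise. Fourth, the scores are randomized and, outside Proposition 3, use group membership. Either property may be unacceptable in an application, and we do not determine the price of blindness. Finally, computing the cost of these two criteria does not settle whether it is worth paying.

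## Appendix A: Proofs

We use Sion's (1958) minimax theorem in the following form. If a function on a product of two convex sets is affine and continuous in each variable, and one set is compact, then its supremum and infimum may be interchanged.

Translating $Y$ if necessary, assume that $0$ is interior to $I$ and is not an atom. Put $w(y)=1+|y|$. For a schedule $f$ and $y,t\in I$, the differences $f_g(y)-f_g(t)$ share a sign. Hence, with $|f(t)|$ the Euclidean norm,
$$\sum_g\pi_g(y)|f_g(y)|\le|\bar f(y)|+2|f(t)| .\tag{3}$$

Let $H$ be the smallest subspace of $\mathbb R^k$ that contains $\pi(Y)$ almost surely. Suppose $R$ is integrable and is a function of $Y$, or of $(X,Y,U)$ for neutral $X$. Then
$$(\mathbb E[R;g])_{g}=\mathbb E[R\,\pi(Y)]\in H.\tag{4}$$

Fix Lipschitz functions $e=(e_1,\dots,e_m)$ on $I$ such that the vectors $\mathbb E[e_i(Y)\pi(Y)]$ form a basis of $H$. Choose them to vanish outside a compact interval $J_0\subset I$ with $0$ in its interior. This is possible because a vector orthogonal to $\mathbb E[h(Y)\pi(Y)]$ for every compactly supported Lipschitz $h$ is almost surely orthogonal to $\pi(Y)$.

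Finally, let $X_n$ be neutral features with $v(X_n)\to0$. Let $W_n$ be group 1's Bayes regression function evaluated at $X_n$, for members of every group. Neutrality gives $\mathbb E[\pi_1(Y)(Y-W_n)^2]\le v(X_n)$, so
$$W_n\to Y\ \text{ in probability}.\tag{5}$$

### Proof of Lemma 1

We have
$$\mathbb E[(Y-Z)f_G(Y)]=\mathbb E[(Y-Z)\bar f(Y)]-\mathbb E[\operatorname{Cov}(Z,f_G(Y)\mid Y)].$$
Subtracting $\mathbb E[(Y-Z)f_G(Z)]$ gives (1).

For fair $Z$, the left side of (1) vanishes. Let $f$ be admissible or an obstruction, and apply (1) to its truncation $f^M$ at $\pm M$. As $M\to\infty$, $L_{f^M}(Z)$ increases to $L_f(Z)$. By (3), the group average of $f^M$ is dominated by $|Y|+2|f(0)|$. Thus $L_f(Z)=\mathbb E[(Y-Z)\bar f(Y)]$. Calibration gives $\mathbb E[(Y-Z)Y]=\mathrm{MSE}(Z)$, which completes the proof. ∎

### Proof of Lemma 2

Work conditionally on one group. Let $d(s)=\mathbb E[Y\mid S=s]-s$, and define measures $\alpha=d^-P_S$ and $\beta=d^+P_S$, where $P_S$ is the law of $S$. Caution says that they have equal mass and that $\beta(t,\infty)\ge\alpha(t,\infty)$ for all $t$.

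If the mass is zero, take $Z=S$. Otherwise their quantile coupling $\gamma(da,db)$ is supported on $\{a\le b\}$. Define $Z$ as follows.

- If $d(S)\le0$, set $Z=S$.
- If $S=b$ and $d(b)>0$, draw $a$ from $\gamma(\cdot\mid b)$. Set $Z=a$ with probability $d(b)/(b+d(b)-a)$, and $Z=b+d(b)$ otherwise.

In the second case the mean of $Z$ given $(a,b)$ is $b$. Hence $\mathbb E|Z-S|\le2\mathbb E d^+(S)<\infty$ and $\mathbb E[Z\mid Y,S]=S$.

Given $S$, the score $Z$ is independent of $Y$. So for bounded $h$,
$$\mathbb E[(Y-Z)h(Z)]=\mathbb E[(S+d(S)-Z)h(Z)]=-\int h\,d\alpha+\iint h(a)\,\gamma(da\mid b)\,\beta(db)=0 .$$
Thus $Z$ is calibrated, and in particular square-integrable. Finally, $\mathrm{MSE}(Z)=\mathbb E[Y(Y-Z)]=\mathbb E[Y(Y-S)]$. ∎

### A duality lemma

The next lemma provides one shrinkage function that works for all groups at once.

**Lemma 3.** *Let the population be unobstructed. Let $s=s(Y,G)$ satisfy $|s|\le Cw(Y)$ and $\mathbb E[s;g]=0$ for all $g$. Then*
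$$\kappa(s):=\sup_{f\text{ admissible}}\mathbb E[s\,f_G(Y)]<\infty .$$
*For every $\lambda>\kappa(s)$ and every sufficiently large $M$, there are a compact interval $J$ with $J_0\subset J\subset I$ and a Lipschitz function $r$ on $I$ such that:*

1. *$r(y)=M\operatorname{sgn}(y)w(y)$ outside $J$;*
2. *$\mathbb E[r(Y);g]=0$ for all $g$, and $\mathbb E[Yr(Y)]<\lambda$;*
3. *$\mathbb E[(r(Y)-s)\mathbf 1\{Y>t\};g]$ is bounded below by a positive constant, over all $g$ and $t\in J\setminus\{\sup I\}$.*

*Proof.* Subtracting a constant vector in $H^\perp$ from $f$ changes neither $\bar f(Y)$ nor $\mathbb E[sf_G(Y)]$. So we may always assume $f(0)\in H$.

**Step 1: compactness.** Suppose schedules $f^n$ and numbers $\theta_n\ge0$ satisfy
$$f^n(0)\in H,\qquad \theta_n+|f^n(0)|=1,\qquad \epsilon_n:=\mathbb E\big[w(Y)|\bar f^n(Y)-\theta_nY|\big]\to0 .$$
Pass to a subsequence along which $\theta_n\to\theta$ and $\bar f^n(Y)\to\theta Y$ almost surely. By (3) and overlap, $f^n(y)$ is bounded in $n$ for almost every $y$. By monotonicity it is bounded for every $y\in I$.

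Helly's selection theorem gives a further subsequence converging pointwise to a schedule $f$ with $\bar f(Y)=\theta Y$. By (3), the functions $w\sum_g\pi_g|f^n_g|$ are uniformly integrable. Hence $\mathbb E[sf^n_G(Y)]\to\mathbb E[sf_G(Y)]$.

We claim $\theta>0$. Otherwise, as there is no obstruction, $f(Y)$ is almost surely constant. The constant is $f(0)$, since $0$ is interior to $I$. Then $f(0)\in H\cap H^\perp=\{0\}$, contradicting $\theta+|f(0)|=1$.

Now take any sequence of admissible schedules and multiply the $n$th by $\theta_n=1/(1+|f^n(0)|)$. The argument above shows that their values $\mathbb E[sf^n_G(Y)]$ have a convergent subsequence. Thus $\kappa(s)<\infty$.

**Step 2: a measurable solution.** We claim that for some $M_0$ there is $r_0$ with $|r_0|\le M_0w$ and
$$\mathbb E[(r_0(Y)-s)f_G(Y)]+\theta\,(\lambda-\mathbb E[Yr_0(Y)])\ge0\tag{6}$$
for all bounded schedules $f$ and all $\theta\ge0$.

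Suppose not. The set $\{r_0:|r_0|\le nw\}$ is weakly compact in $L^2$. By the minimax theorem, for each $n$ there is $(f^n,\theta_n)$ that violates (6) throughout this set. Maximizing over $r_0$ gives, with $\epsilon_n$ defined as above,
$$n\epsilon_n+\theta_n\lambda<\mathbb E[sf^n_G(Y)].\tag{7}$$
If $\theta_n+|f^n(0)|=0$, then (3) bounds the right side by $C\epsilon_n$, which is impossible for $n\ge C$. So we may rescale to $\theta_n+|f^n(0)|=1$.

By (3), the right side of (7) is now at most $C\epsilon_n+O(1)$. Hence $\epsilon_n\to0$. Step 1 yields $\theta>0$ and an admissible schedule $f/\theta$ with value at least $\lambda$. This contradicts $\lambda>\kappa(s)$ and proves the claim.

**Step 3: slack.** Let $s_0=Y-\mathbb E[Y\mid G]$ and $c_g(t)=\mathbb E[s_0\mathbf 1\{Y>t\};g]$. For each compact $J\subset I$, the function $c_g$ has a positive lower bound on $J\setminus\{\sup I\}$.

Choose $\delta>0$ and $\lambda'$ with $\kappa(s)+\delta\kappa(s_0)<\lambda'<\lambda$. Apply Step 2 to $s+\delta s_0$ and $\lambda'$. Taking $f$ in (6) to be zero, a constant, or a step function in one group gives
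$$\mathbb E[Yr_0(Y)]\le\lambda',\qquad \mathbb E[r_0(Y);g]=0,\qquad \mathbb E[(r_0(Y)-s)\mathbf 1\{Y>t\};g]\ge\delta c_g(t).$$

**Step 4: smoothing.** For a function $h$, define
$$D_g(h,t)=\begin{cases}\mathbb E[(h(Y)-s)\mathbf 1\{Y>t\};g],&t\ge0,\\ -\mathbb E[(h(Y)-s)\mathbf 1\{Y\le t\};g],&t<0.\end{cases}$$
The two expressions agree when $\mathbb E[h(Y);g]=0$.

Fix $M\ge M_0$. Let compact intervals $J\supset J_0$ exhaust $I$, with each endpoint either a non-atom or an endpoint of $I$. Replace $r_0$ by $M\operatorname{sgn}(y)w(y)$ outside $J$. This does not decrease any $D_g(\cdot,t)$, and the change tends to zero in $L^2$ as $J$ grows.

Next modify the function on $J$ to obtain a Lipschitz function $r_1$ on $I$. Make this modification so small in $L^2$ that $D_g(r_1,t)\ge\delta c_g(t)/2$ on $J\setminus\{\sup I\}$, and that still $r_1\to r_0$ in $L^2$.

Finally, put $r=r_1+b\cdot e$, with $b$ chosen by (4) to make all group means zero. As $J$ grows, $b\to0$. This correction changes $D_g$ by $O(|b|)$, and only for $t$ in the fixed interval $J_0$. So all three properties hold once $J$ is large. ∎

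### Proof of Proposition 1

**(a)** Let $Z$ be fair and let $f$ be an obstruction. Lemma 1 gives $L_f(Z)=0$, so $f_G(Y)=f_G(Z)$ almost surely. Given $(X,G,U)$, the right side is fixed, while the law of $Y$ has the same null sets as its marginal law. Thus every $f_g(Y)$ is almost surely constant, a contradiction.

**(b)** It suffices to show that $V(X_n)\to0$ for every sequence of neutral features with $v(X_n)\to0$. Take $r$ and $J$ from Lemma 3 with $s=0$ and $\lambda=1$. Let $\varepsilon>0$ satisfy $\varepsilon\operatorname{Lip}(r)\le1/2$, and put
$$\psi_b(t)=t-\varepsilon r(t)+b\cdot e(t).$$

Let $\Gamma\ni0$ be a finite set of non-atoms in the interior of $I$, and let $q:\mathbb R\to\Gamma$ round toward $0$. Refine $\Gamma$ so that $q(Y)\to Y$ in $L^2$. For fine $\Gamma$, the vectors $\mathbb E[e_i(q(Y))\pi(Y)]$ form a basis of $H$. So there is a unique $b$ for which $R=Y-\psi_b(q(Y))$ has mean zero in every group. Under refinement, $b\to0$ and $R\to\varepsilon r(Y)$ in $L^2$.

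Fix $\Gamma$ so fine that $\psi_b$ is strictly increasing, $\mathbb E[YR]<\varepsilon$, and
$$\mathbb E[R\,\mathbf 1\{Y>t\};g]>0\qquad\text{for all }t\in\Gamma\text{ and all }g.\tag{8}$$
For $t\in J$, inequality (8) follows from property 3. For $t$ above $J$, we have $R=Y-q(Y)+\varepsilon r(q(Y))>0$ on $\{Y>t\}$. For $t$ below $J$, we have $R<0$ on $\{Y\le t\}$, and $R$ has zero group means.

Now take $W_n$ from (5). Then $P(q(W_n)\ne q(Y))\to0$. By (4), there are $b_n\to b$ such that $S_n=\psi_{b_n}(q(W_n))$ has the correct mean in every group.

For large $n$, the map $\psi_{b_n}$ is strictly increasing on $\Gamma$. Each nontrivial upper level set of $S_n$ is therefore $\{W_n\ge t\}$ or $\{W_n>t\}$ for some $t\in\Gamma$. The finitely many strict inequalities (8) show that $S_n$ is cautious for large $n$.

The score $S_n$ is balanced because it is a function of neutral features. By Lemma 2, $\limsup_n V(X_n)\le\mathbb E[YR]<\varepsilon$. ∎

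### Proof of Proposition 3

Fix $z\in I$. The vectors $\mathbb E[h(Y)(Y-z)\pi(Y)]$, for bounded continuous $h\ge0$ on $\mathbb R$, form a convex cone in $H$. Since there is no single crossing, this cone lies in no closed half-space of $H$, and so equals $H$.

Choose functions $h_i^\pm$ whose images are plus and minus the vectors of an orthonormal basis of $H$. For $\xi\in H$ with coordinates $\xi_i$, the function $\sum_i(\xi_i^+h_i^++\xi_i^-h_i^-)$ has image $\xi$. The same functions work approximately for nearby $z$.

By a finite covering, for each compact interval $J\subset I$ containing $0$ we obtain a constant $K_J$ and functions $h_{z,\xi}$ of this form such that, for $z\in J$,
$$0\le h_{z,\xi}\le K_J|\xi|,\qquad \big|\mathbb E[h_{z,\xi}(Y)(Y-z)\pi(Y)]-\xi\big|\le|\xi|/4 .$$
At $z=0$ we use a fixed family, whose bound $K_0$ does not depend on $J$.

Let $\Gamma\subset J$ be a finite grid of mesh $\delta$ containing $0$. Let $q$ round points of $J$ to the nearest grid point and send all other points to $0$. Take $X_n$ and $W_n$ as in (5). For large $n$, all $z\in\Gamma$ and all $\xi$,
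$$\big|\mathbb E[h_{z,\xi}(W_n)(Y-z)\pi(Y)]-\xi\big|\le|\xi|/2 .$$

Put $d_z=\mathbb E[|Y-z|\mathbf 1\{q(W_n)=z\}]$. As $n\to\infty$,
$$d_0\le\delta+\mathbb E[|Y|\mathbf 1\{Y\notin J\}]+o(1),\qquad d':=\sum_{z\ne0}d_z\le\delta+o(1).$$
Choose $J$ large, then $\delta$ small, then $n$ large, so that $2K_0d_0+2K_Jd'\le1$.

Given vectors $\xi_z\in H$ with $|\xi_z|\le2d_z$, define a blind score $Z$. It equals $z\in\Gamma$ with probability $h_{z,\xi_z}(W_n)$, and equals $q(W_n)$ with the remaining probability. Its calibration error at $z$ is the vector $F_z(\xi)=\mathbb E[(Y-z)\mathbf 1\{Z=z\}\pi(Y)]$, and
$$|F_z(\xi)-\xi_z|\le d_z+|\xi_z|/2\le2d_z .$$
So the continuous map $\xi\mapsto\xi-F(\xi)$ sends a product of closed balls into itself. Brouwer's theorem gives $\xi$ with $F(\xi)=0$. By (4), the corresponding score is calibrated within groups. Neutrality gives $Z\perp G\mid Y$. Moreover,
$$\mathrm{MSE}(Z)\le\mathbb E(Y-q(W_n))^2+2K_0d_0\,\mathbb EY^2+2K_Jd'\max_{z\in J}\mathbb E(Y-z)^2,$$
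which is arbitrarily small under the same order of choices.

For normal groups, $c\cdot\pi(y)$ has the sign of a linear combination of normal densities. Combine identical densities. Under the stated condition, those that remain have distinct variances. If the combination is nonzero, its widest term gives it the same strict sign in both tails. Hence there is no single crossing. ∎

### Proof of Proposition 2

Suppose that for two groups $g,h$, the ratio $\theta=\pi_h/(\pi_g+\pi_h)$ is nondecreasing and not almost surely constant. Then $f_g=\theta$ and $f_h=\theta-1$, with all other components zero, define an obstruction. This proves the "if" directions of (a) and (b).

For the converse in (a), let $f$ be an obstruction. Work on a set of full measure on which $\pi_1f_1+\pi_2f_2=0$ and $\pi_1,\pi_2>0$. If $f$ vanished at one point of this set, (3) would make it vanish on the whole set. So $f_1$ and $f_2$ have strictly opposite signs there.

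Both functions are nondecreasing, so they cannot exchange signs. Say $f_1>0>f_2$. Then $\pi_2/\pi_1=f_1/|f_2|$ is nondecreasing, and it is nonconstant because $f$ is.

For the converse in (b), suppose no two groups have equal variances and different means. Proposition 3 gives a fair score based on the noisy features $Y+\sigma N$ for small $\sigma$. By Proposition 1(a), the population is unobstructed.

For (c), choose $c\in\mathbb R^k$ with $c\cdot\pi(y)=y$ at every outcome value, and take $f_g(y)=y-c_g$. ∎

### Proof of Proposition 4

**(a)** The lower bound is (2). Write $B=B(X)$. If $B=0$, then $v(X)=0$ and $\eta=Y$ is fair, so assume $B>0$.

Let $\ell\ge1$ be an integer, chosen below, and put $\rho=1+1/\ell$. All implied constants depend only on the population, and not on $X$ or $\ell$.

**Step 1: one score for all schedules.** Divide each gap $[y_j,y_{j+1}]$ into $2\ell$ equal parts, giving a grid $\Gamma$. Let $q:I\to\Gamma$ round down in the left half of each gap and up in the right half. Then $q$ is nondecreasing, fixes $\Gamma$, and satisfies
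$$|y_j-q(z)|\le\rho\,|y_j-z|\qquad\text{for all }j,z.$$
If $f$ is admissible, so is $f\circ q$, and $L_f(q(Z))\le\rho L_{f\circ q}(Z)$. Thus the infimum of $L_f$ over $\Gamma$-valued scores is at most $\rho B$.

The laws of $(Y,G,S)$ for $\Gamma$-valued scores $S$ form a compact convex set, being a continuous linear image of the weak-star compact set of randomized rules. The risk is bilinear in this law and in $f|_\Gamma$. By the minimax theorem, there is one $\Gamma$-valued score $S$ with
$$L_f(S)\le\rho B\qquad\text{for all admissible }f.\tag{9}$$

**Step 2: duality.** For $t\in\Gamma\setminus\{y_n\}$, let $t^+$ be the next grid point, and put
$$C_g(t)=\mathbb E\big[(Y-S)(\mathbf 1\{Y>t\}-\mathbf 1\{S>t\});g\big].$$
The integrand is $|Y-S|$ when exactly one of $Y$ and $S$ exceeds $t$, and zero otherwise. We have
$$L_f(S)=\sum_{g,t}C_g(t)\,(f_g(t^+)-f_g(t)).$$

Maximizing this over admissible $f$ is a feasible linear program, with value at most $\rho B$ by (9). Its variables are the free values $f_g(y_1)$ and the nonnegative increments of $f_g$. Attach the multiplier $P(Y=y_j)r(y_j)$ to the constraint $\bar f(y_j)=y_j$. Linear programming duality gives $r$ with
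$$\mathbb E[r(Y);g]=0,\qquad R_g(t):=\mathbb E[r(Y)\mathbf 1\{Y>t\};g]\ge C_g(t),\qquad \mathbb E[Yr(Y)]\le\rho B .$$

Since $\mathbb E[Yr(Y)]=\sum_{g,j}(y_{j+1}-y_j)R_g(y_j)$ is a sum of nonnegative terms, $R_g$, $C_g$ and $r$ are all $O(B)$.

If $Y=y_j\ne S$, then $Y$ and $S$ are separated by $t=y_j$ or by the grid point just before it. Summing over these at most $2n$ thresholds gives $\mathbb E|Y-S|=O(B)$.

**Step 3: restoring balance.** Let $h_1,\dots,h_n$ be the piecewise linear functions with knots at the outcome values and $h_i(y_j)=\mathbf 1\{i=j\}$. For each $g$, the matrix with entries $\mathbb E[h_i(S)\mid Y=y_j,G=g]$ is within $O(B)$ of the identity. For small $B$ we can therefore find $u_g$ in the span of the $h_i$ such that
$$\mathbb E[u_G(S)\mid Y,G]=\mathbb E[Y-S\mid Y,G]-\rho\,r(Y).$$
Both $\sup|u_g|$ and $\operatorname{Lip}(u_g)$ are $O(B)$.

Put $T=S+u_G(S)$. Then $\mathbb E[Y-T\mid Y,G]=\rho r(Y)$, so $T$ is balanced and has the correct group means. For small $B$, it is a strictly increasing function of $S$ within each group.

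**Step 4: caution.** When $Y\ne S$, their distance is at least the smallest grid step. On that event, $|u_G(S)|\le K_1\ell B\,|Y-S|$ for a population constant $K_1$.

Choose $\ell=\lfloor(K_1B)^{-1/2}\rfloor$, which is at least $1$ for small $B$. Then $|Y-T|\le\rho|Y-S|$ whenever $Y\neq S$. For each $t\in\Gamma\setminus\{y_n\}$,
$$\begin{aligned}\mathbb E[(Y-T)\mathbf 1\{S>t\};g]&=\rho R_g(t)-\mathbb E\big[(Y-T)(\mathbf 1\{Y>t\}-\mathbf 1\{S>t\});g\big]\\&\ge\rho R_g(t)-\rho C_g(t)\ \ge\ 0 .\end{aligned}$$
So $T$ is cautious. Lemma 2 gives
$$V(X)\le\rho\,\mathbb E[Yr(Y)]\le\rho^2B=B+O(B^{3/2}).$$

**(b)** Adding a positive multiple of an obstruction to the schedule $f_g(y)=y$ preserves admissibility. So $\kappa^*=\infty$ in an obstructed population. Otherwise, each slope has the form $\mathbb E[sf_G(Y)]$ for an $s$ with zero group means, and Lemma 3 gives $\kappa^*<\infty$.

For admissible $f$,
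$$L_f(\eta)=\mathbb E[\operatorname{Cov}(Y,f_G(Y)\mid X,G)]\le\kappa^*v(X),$$
because $\kappa^*y-f_g(y)$ is nondecreasing on the outcome values. Thus $B(X)\le\kappa^*v(X)$, and (a) bounds the limit above by $\kappa^*$.

For the reverse inequality, fix $g$, $j$ and an admissible $f$ that is linear between outcome values. Let $\beta$ be the slope of $f_g$ on $[y_j,y_{j+1}]$. Let $X$ reveal $Y$, except that it is blank with a small probability when $G=g$ and $Y\in\{y_j,y_{j+1}\}$.

On a blank, a prediction $z\in[y_j,y_{j+1}]$ incurs loss $\beta(Y-z)^2$. A prediction outside this interval does no better than the nearer endpoint. Hence $V(X)\ge B(X)\ge\beta v(X)$. Here $v(X)>0$ is arbitrarily small, and $\beta$ can be taken arbitrarily close to $\kappa^*$. ∎

### Proof of Proposition 5

Put $s(y,g)=-a_gp_g'(y)/p_g(y)$, so that $|s|\le Cw$ for some $C$. Both $p_g$ and $p_g'$ are integrable, so $p_g$ is bounded and vanishes at infinity. Hence $\mathbb E[s;g]=0$ and $\mathbb E[s\mathbf 1\{Y>t\};g]=a_gp_g(t)$. Fubini's theorem, truncation and (3) give
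$$\mathbb E[sf_G(Y)]=\sum_ga_g\int p_g\,df_g$$
for admissible $f$. Thus $\kappa=\kappa(s)$.

Write $X=X_\sigma$ and $\hat s_g(x)=\mathbb E[s\mid X=x,G=g]$. Integration by parts in the posterior density gives Tweedie's formula,
$$\eta=X-\sigma^2\hat s_G(X).\tag{10}$$
Since $s(X,G)\to s(Y,G)$ in $L^2$, the best approximation $\hat s_G(X)$ also tends to $s(Y,G)$ in $L^2$. With (10), this gives $v(X_\sigma)/\sigma^2\to\mathbb E[a_G]$.

If the population is obstructed, then $V(X_\sigma)=\infty$ by Proposition 1(a). Adding multiples of an obstruction to an admissible schedule shows that $\kappa=\infty$ too. Assume from now on that it is unobstructed, so that $\kappa<\infty$ by Lemma 3.

**Lower bound.** Let $Z$ be fair, and let $f^M$ be a truncation of an admissible $f$. By Lemma 1 and calibration,
$$\mathrm{MSE}(Z)\ge L_{f^M}(Z)=\mathbb E[\operatorname{Cov}(Y,f^M_G(Y)\mid Z,G)].$$
Gaussian noise has monotone likelihood ratios. So within each group, $\eta$ and $\mathbb E[f^M_G(Y)\mid X,G]$ are both nondecreasing in $X$, and their covariance given $(Z,G)$ is nonnegative. The law of total covariance and (10) then give
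$$\mathrm{MSE}(Z)\ge\mathbb E[(Y-\eta)f_G^M(Y)]=\sigma^2\,\mathbb E[\hat s_G(X)f^M_G(Y)].$$
Let $\sigma\to0$, then $M\to\infty$, and take the supremum over $f$. This yields $\liminf V(X_\sigma)/\sigma^2\ge\kappa$.

**A tail estimate.** Let $\zeta^2=\mathbb E[(Y-x)^2\mid X=x,G=g]$. A second integration by parts gives
$$\zeta^2=\sigma^2a_g\Big(1+\mathbb E\Big[(Y-x)\frac{p_g'(Y)}{p_g(Y)}\,\Big|\,X=x,G=g\Big]\Big)\le\sigma^2a_g\big(1+C_0w(x)\zeta+C_0\zeta^2\big).$$
If $\zeta>w(x)$, the right side is at most $\sigma^2a_g(1+2C_0)\zeta^2$, which is impossible for small $\sigma$. So for small $\sigma$ and all $x$,
$$|\hat s_g(x)|\le C(w(x)+\zeta)\le2Cw(x).\tag{11}$$

**Upper bound.** Fix $\lambda>\kappa$. Take $r$ and $J$ from Lemma 3 with $M\ge2C+1$. Let $\bar a=\max_ga_g$, and define
$$r_g(x)=\mathbb E\big[(r+b\cdot e)(x+\sigma\sqrt{\bar a-a_g}\,N)\big],\qquad \tilde r(y)=\mathbb E\big[(r+b\cdot e)(y+\sigma\sqrt{\bar a}\,N)\big].$$
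The score $S=X-\sigma^2r_G(X)$ satisfies $\mathbb E[Y-S\mid Y,G]=\sigma^2\tilde r(Y)$, so it is balanced.

By (4), for small $\sigma$ we can choose $b=b(\sigma)\to0$ so that $\tilde r(Y)$ has mean zero in every group. Then $r_g$ and $\tilde r$ converge uniformly to $r$, with bounded Lipschitz constants. In particular, $S$ is strictly increasing in $X$ within each group for small $\sigma$.

By (10),
$$\sigma^{-2}\,\mathbb E[(Y-S)\mathbf 1\{X>t\};g]=\mathbb E[(r_g(X)-\hat s_g(X))\mathbf 1\{X>t\};g].$$
Because $Y$ has a continuous distribution, the right side converges to $\mathbb E[(r(Y)-s)\mathbf 1\{Y>t\};g]$ uniformly in $t$. It is therefore positive for all $t\in J$ when $\sigma$ is small.

Outside $J$, (11) and property 1 show that $r_g(x)-\hat s_g(x)$ has the sign of $x$. This function has mean zero in group $g$, so the expression is also nonnegative for $t\notin J$.

Thus $S$ is cautious. Lemma 2 gives $V(X_\sigma)/\sigma^2\le\mathbb E[Y\tilde r(Y)]$, which tends to $\mathbb E[Yr(Y)]<\lambda$. ∎

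### Proof of Proposition 6

Here $s(y,g)=s_g(y):=(y-\mu_g)/\tau_g^2$. The odds $\Lambda=p_2/p_1$ satisfy $\Lambda'/\Lambda=s_1-s_2=A(y-y^*)$. Hence
$$c=\max_{y<y^*}\Big\{y+\frac{1+\Lambda(y)}{\Lambda'(y)}\Big\}.$$
The maximum exists because the expression tends to $-\infty$ at both ends, and $c<y^*$.

For admissible $f$,
$$\mathbb E[sf_G(Y)]=\mathbb E[Ys_1(Y)]-A\,\mathbb E[(Y-y^*)f_2(Y);2].\tag{12}$$
Admissibility says that $f_1=(1+\Lambda)y-\Lambda f_2$ almost everywhere. For $y<y'<y^*$ in the corresponding set of full measure, monotonicity of $f_1$ and $f_2$ gives
$$(\Lambda(y)-\Lambda(y'))\,f_2(y)\ge(1+\Lambda(y))\,y-(1+\Lambda(y'))\,y'.$$
Divide by $\Lambda(y)-\Lambda(y')>0$ and let $y'\downarrow y$. This yields $f_2(y)\ge y+(1+\Lambda(y))/\Lambda'(y)$, and so $f_2(y^*)\ge c$.

Now $(y-y^*)(f_2(y)-f_2(y^*))\ge0$ for all $y$, and
$$A\,\mathbb E[Y-y^*;2]=P_2(\mu_2-\mu_1)/\tau_1^2\ge0.$$
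Therefore (12) is at most
$$\mathbb E[Ys_1(Y)]-c\,P_2(\mu_2-\mu_1)/\tau_1^2 .$$

Equality holds for $f_2\equiv c$ and $f_1(y)=y+\Lambda(y)(y-c)$. This schedule is admissible. Indeed, $f_1'=1+\Lambda+(y-c)\Lambda'$ is nonnegative for $y<y^*$ by the definition of $c$, and for $y\ge y^*$ because $c<y^*$.

Substituting $\mathbb E[Ys_1(Y)]=P_1+P_2\big(\tau_2^2+\mu_2(\mu_2-\mu_1)\big)/\tau_1^2$ gives the stated formula. ∎
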